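# Lower estimates for learning on linear subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov constructed universal estimators from linear subspaces whose $L_2(\mu)$ projections are bounded in the uniform norm by the same constant $K$ for all measures $\mu$. We study how far this approach can go. Let $L$ be an $n$-dimensional space of bounded functions, and let $N$ be the least number of cells in a partition on which $L$ is cellwise at most one-dimensional. We prove that $N\le nK$. Consequently, on $[0,1]^d$ such subspaces cannot approximate the affine functions with order better than $n^{-1/d}$. For Hölder classes of order $s\le2$ the best possible error is $n^{-s/d}+(nK)^{-1/d}$.

We then drop the assumption on projections and consider projection learning on $L$ with $|y|\le1$, by arbitrary estimators that take values in $L$ and do not know the marginal measure. For small $\eta$ and large sample size $m$, the optimal probability of excess error $\eta^2$ has exponent of order $m\eta^2/K^2$, where $K$ is the best projection bound for $L$. An excess error of order $\min\{1,N/(m\ln(eN))\}$ is unavoidable with constant probability. Thus, in this setting and up to a logarithm, no linear space balances approximation of smooth functions against estimation better than the piecewise constants do.

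## 1. Introduction. Setting. Known results

We work in the framework of Cucker and Smale [CS] and follow the notation of [T]. Let $X\subset\mathbb R^d$ be a Borel set and let $\rho$ be a Borel probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. For an independent sample $\mathbf z=((x_i,y_i))_{i=1}^m$ from $\rho$, put
$$\mathcal E(f):=\int(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
Let $\mathcal B(X)$ be the space of bounded real Borel functions with the supremum norm. Throughout, $L$ is a subspace of $\mathcal B(X)$ of finite dimension $n\ge1$, and $P_L^\mu$ is the $L_2(\mu)$ projection onto $L$.

The natural norm in learning theory is that of $L_2(\rho_X)$, but the concentration arguments of [T] need hypothesis spaces that are compact in the uniform norm. In [KT] and [T, (7.8)] the two are reconciled by assuming that the subspaces $L_n$, $\dim L_n=n$, satisfy
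$$\|P^\mu_{L_n}\|_{\mathcal B(X)\to\mathcal B(X)}\le K\quad\text{for all $n$ and all Borel probability measures }\mu. \tag{1.1}$$
The estimator $f^A_{\mathbf z}$ of [T] minimizes
$$\mathcal E_{\mathbf z}(f)+\frac{Aj\ln m}{m}\quad\text{over }1\le j\le m,\quad f\in\mathcal H_j:=\{g\in L_j:\|g\|_{\mathcal B(X)}\le Q\}. \tag{1.2}$$
Suppose that (1.1) holds, $A$ and $Q$ are large enough, and $\operatorname{dist}(f_\rho,L_n)_{L_2(\rho_X)}\le Dn^{-r}$. Then Theorem 7.2 of [T] gives the error $(\ln m/m)^{r/(1+2r)}$ with exponential confidence. That theorem allows every $r>0$, whereas its predecessor in [KT] required $r\le1/2$.

Piecewise constant functions satisfy (1.1) with $K=1$, but they give only $r=1/d$ for smooth functions. We ask whether some other choice of subspaces does better, and whether another estimator on the same subspaces can dispense with (1.1).

We use three characteristics of $L$. The first is
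$$K(L):=\sup_\mu\|P_L^\mu\|_{\mathcal B(X)\to\mathcal B(X)},$$
where $\mu$ ranges over the probability measures for which $\|\cdot\|_{L_2(\mu)}$ is a norm on $L$.

The second is the largest number $N(L)\le\infty$ of nonzero, pairwise nonproportional functionals of the form $f\mapsto f(x)$ on $L$. Apart from the common zeros of $L$, the set $X$ splits into $N(L)$ cells, and $L$ is one-dimensional on each. If $1\in L$, all functions in $L$ are constant on these cells.

The third is the accuracy confidence function of the projection learning problem,
$$\mathbf{AC}^p_m(L,\eta):=\inf_{\mathbf z\mapsto f_{\mathbf z}\in L}\ \sup_\rho\ \rho^m\Big\{\mathbf z:\mathcal E(f_{\mathbf z})-\min_{f\in L}\mathcal E(f)\ge\eta^2\Big\}.$$
This is the definition in [T, Section 2], except that boundedness is required only of $y$.

Let us recall what is known. The high probability estimates for piecewise constants [BCDDT] fail for least squares on piecewise polynomials with general marginals [BCDD]. Shamir [S] used inputs of small probability to prove lower bounds for norm-constrained linear predictors. His bounds imply that estimators with linear output can fail completely when the inputs are unrestricted; see [MVZ, Section 2]. These results treat particular spaces, or the worst space of a given dimension. Our lower bounds hold for every space.

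The number $N(L)$ has been studied in optimization, in terms of the circuit imbalance $\kappa$, which satisfies $\kappa\le K(L)\le n\kappa$. It is proved in [DEPRS] that $N(L)\le\pi n^4\kappa$ for $n\ge4$. See [KL] for subsequent bounds and [PGTM] for integer matrices. No bound in terms of $\kappa$ can be linear in $n$, because the complete graph gives $\kappa=1$ and $N=n(n+1)/2$. A linear bound is what the study of (1.1) requires.

Below, $c$ and $C$ are positive absolute constants unless their dependence is indicated.

**Theorem 1.1.** *For every $L$ we have $N(L)\le nK(L)$.*

Equality holds for piecewise constants. Even for large $K(L)$, the bound cannot be improved by a factor smaller than $\pi/4$ (Example 2).

The next two theorems describe projection learning on an arbitrary space.

**Theorem 1.2.** *Let $K=K(L)\le\infty$. For all $m$ and $0<\eta\le c$,*
$$\mathbf{AC}^p_m(L,\eta)\ge\tfrac14\exp(-Cm\eta^2/K^2).$$
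*If $K<\infty$ and $\eta^2\ge CnK^2\ln(m+1)/m$, then*
$$\mathbf{AC}^p_m(L,\eta)\le\exp(-cm\eta^2/K^2).$$

The upper estimate is a direct consequence of [CS]. The lower estimate shows that a uniform bound on $K(L_n)$ is also necessary for confidence $e^{-cm\eta^2}$ with $c$ independent of $n$.

**Theorem 1.3.** *Let $N=N(L)$. Then*
$$\mathbf{AC}^p_m(L,\eta)\ge\frac1{14}\qquad\text{whenever}\qquad 0<\eta^2\le c\min\Big\{1,\frac{N}{m\ln(eN)}\Big\}.$$
*For $N=\infty$ the minimum is read as $1$.*

For the space of all piecewise constants on $N$ cells, cellwise averaging has expected excess error $O(N/m)$. Hence, up to a logarithm, a space is never easier to learn than the full histogram space on its cells, however small its dimension.

We turn to $X=[0,1]^d$ and write $L_2$ for the space with Lebesgue measure. Put
$$\mathcal A:=\{1,x^1,\dots,x^d\},\qquad E(L):=\max_{f\in\mathcal A}\operatorname{dist}(f,L)_{L_2},$$
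where $x^i$ are the coordinate functions. For $0<s\le1$ let $\Theta^s$ consist of the functions with $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_\infty^s$. For $1<s\le2$ let it consist of the functions with $|f|\le1$ whose first partial derivatives lie in $\Theta^{s-1}$.

**Theorem 1.4.** *Every $L$ with $K(L)<\infty$ satisfies $E(L)\ge c(d)(nK(L))^{-1/d}$. Moreover, for $0<s\le2$, $n\ge1$ and $K\ge1$,*
$$\inf_{\dim L\le n,\ K(L)\le K}\ \sup_{f\in\Theta^s}\operatorname{dist}(f,L)_{L_2}\asymp n^{-s/d}+(nK)^{-1/d},$$
*with constants depending only on $s$ and $d$. The same holds in the uniform norm.*

So under (1.1) the hypothesis of [T, Theorem 7.2] cannot hold with $r>1/d$ even for all affine functions and the uniform marginal. The estimator itself saturates at this level, including the logarithm.

**Theorem 1.5.** *Let $L_1\subset L_2\subset\dots$ be subspaces of $\mathcal B([0,1]^d)$ with $\dim L_n=n$ that satisfy (1.1), and let $A,Q>0$. There is $f\in\mathcal A$ such that, for uniformly distributed $x$ and $y=f(x)$, the estimator (1.2) satisfies*
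$$\rho^m\Big\{\mathbf z:\int(f^A_{\mathbf z}-f)^2dx> c(d)\Big(\frac{A\ln m}{Km}\Big)^{\frac2{2+d}}\Big\}\ge\frac12$$
*for infinitely many $m$.*

In projection learning the same obstruction applies to all estimators, with no assumption on the subspace.

**Corollary 1.1.** *Let $m\ge2$ and $\eta_m:=c(d)(m\ln m)^{-1/(2+d)}$. For every finite-dimensional $L\subset\mathcal B([0,1]^d)$, either $E(L)\ge\eta_m$ or $\mathbf{AC}^p_m(L,\eta_m)\ge1/14$.*

Piecewise constants on about $m^{d/(2+d)}$ cubes avoid both alternatives at the level $C(d)m^{-1/(2+d)}$.

Theorems 1.2 and 1.3 concern estimators with values in $L$ that do not know $\rho_X$. Both restrictions are needed. If either is removed, an excess error of order $n/m$ is attainable, up to a logarithm [MVZ]. We do not know whether the logarithm in Theorem 1.3 is necessary.

Let us comment on the technique. In Section 2 we translate each chamber of a hyperplane arrangement into itself and measure the volume that is lost. Related comparisons of volume and surface were used for the diameter of polyhedra in [BDEHN] and [DH]. In Section 3 we convert the resulting large values of an interpolant into many separate testing problems. Each of them uses an input of small probability, as in [S], and they are combined by Assouad's method. Section 4 contains the applications and examples.

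## 2. Subspaces with uniformly bounded projections

The *rank* $\operatorname{rk}F$ of a set $F\subset X$ is the dimension of the restriction of $L$ to $F$. A set $B$ of $n$ points and of rank $n$ is called *unisolvent*. Its Lagrange functions $c_b\in L$ are defined by
$$f=\sum_{b\in B}f(b)c_b,\qquad f\in L.$$
The first lemma is classical; see [BT] for finite $X$.

**Lemma 2.1.** *We have $K(L)=\sup_B\sup_x\sum_{b\in B}|c_b(x)|$, where $B$ ranges over the unisolvent sets. If $K(L)<\infty$, then for every $\mu$ and $f\in\mathcal B(X)$ some best $L_2(\mu)$ approximation to $f$ from $L$ has uniform norm at most $K(L)\|f\|_{\mathcal B(X)}$.*

*Proof.* If $\mu$ is uniform on $B$, then $P_L^\mu$ is the interpolation operator $I_B$. Its norm is $\sup_x\sum_b|c_b(x)|$.

Conversely, fix a basis $\varphi_i$ of $L$ and put $D(B)=\det(\varphi_i(b_j))$ for $B=(b_1,\dots,b_n)$. Apply Cramer's rule to the normal equations, together with the identity
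$$\int\det(\varphi_i(b_j))\det(\psi_i(b_j))\,d\mu^n=n!\det\Big(\int\varphi_i\psi_k\,d\mu\Big).$$
This gives
$$P^\mu_Lf=\int_{D\ne0}(I_Bf)\,D(B)^2d\mu^n\Big/\int D(B)^2d\mu^n .$$
Thus $P_L^\mu$ is an average of interpolation operators, which proves the formula.

For a degenerate $\mu$, apply the bound to $(1-\tau)\mu+\tau\mu_0$ with $\mu_0$ nondegenerate, and take a limit point as $\tau\to0$. □

Let $S\subset X$ be a finite set of rank $n$ whose evaluation functionals are nonzero and pairwise nonproportional. A *chamber* is a nonempty set of the form
$$\Gamma=\{u\in L:\sigma_xu(x)>0,\ x\in S\},\qquad\sigma_x=\pm1 .$$
The polyhedron $\{g\in L:\sigma_xg(x)\ge1,\ x\in S\}$ is nonempty and contains no line. Choose a vertex $p_\Gamma$ of it. Then $|p_\Gamma|=1$ on some unisolvent subset of $S$, so Lemma 2.1 gives
$$1\le|p_\Gamma(x)|\le K(L),\qquad x\in S. \tag{2.1}$$
We write $p_u:=p_\Gamma$ for $u\in\Gamma$.

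We shall use Prékopa's theorem [Pr] that marginals of log-concave functions are log-concave. Note also that an even log-concave function is nonincreasing along rays from the origin.

**Lemma 2.2.** *Let $V$ be a norm on $L$, and let $u$ be a random element of $L$ with density proportional to $e^{-V}$. Let $\psi_x$ be the density of $u(x)$. Then*
$$\mathbb EV(p_u)\ge2\sum_{x\in S}\psi_x(0).$$

*Proof.* Let $\tau>0$. The translate $\Gamma+\tau p_\Gamma$ lies in $\Gamma$, and its elements have modulus at least $\tau$ on $S$. By the triangle inequality its probability is at least $e^{-\tau V(p_\Gamma)}\mathbb P(\Gamma)$. Summing over the chambers, we get
$$\mathbb P\{\min_S|u(x)|<\tau\}\le1-\mathbb Ee^{-\tau V(p_u)}\le\tau\,\mathbb EV(p_u).$$

On the other hand, each $\psi_x$ is continuous. For distinct $x,x'\in S$ the functionals are linearly independent, so $(u(x),u(x'))$ has a log-concave density on $\mathbb R^2$, which is bounded. The Bonferroni inequality now gives
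$$\mathbb P\{\min_S|u(x)|<\tau\}\ge2\tau\sum_{x\in S}\psi_x(0)-o(\tau).$$
It remains to let $\tau\to0$. □

*Proof of Theorem 1.1.* Every finite family of nonzero, pairwise nonproportional evaluations extends to a set $S$ as above. So it suffices to prove that $|S|\le nK(L)$.

Take $V(u)=\max_S|u(x)|$, and let $U$ be its unit ball. Fix $x\in S$ and choose coordinates on $L$ in which $u(x)$ is the first. The body $U$ lies in the slab $|u(x)|\le1$, and its central section is the largest of the parallel sections. Hence
$$\psi_x(0)=\frac{(n-1)!\operatorname{vol}_{n-1}(U\cap\{u(x)=0\})}{n!\operatorname{vol}_n(U)}\ge\frac1{2n}.$$
Lemma 2.2 and (2.1) give $K(L)\ge|S|/n$. □

For Theorem 1.3 we need an interpolant that is large at many independent points. To find it we use a weighted $\ell_1$ norm, with weights chosen as in the Kiefer–Wolfowitz theorem [KW].

**Lemma 2.3.** *Let $K=K(L)<\infty$ and $N=N(L)$. There are a unisolvent set $B$, a function $p\in L$, a number $t\ge1$ and a finite set $\Xi$ with $\operatorname{rk}\Xi=|\Xi|$ such that*
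$$|p|=1\text{ on }B,\qquad|p|\ge t\text{ on }\Xi,\qquad t|\Xi|\ge\frac{N}{2\ln(eK)} .$$

*Proof.* By Theorem 1.1, $N<\infty$. Let $S$ contain one point from each cell. Among the weights $\lambda_x\ge0$ with $\sum_S\lambda_x=n$, choose those that minimize
$$\int_Le^{-V(u)}du,\qquad V(u):=\sum_{x\in S}\lambda_x|u(x)| .$$
The integral is lower semicontinuous in $\lambda$ and finite for positive weights. So the minimum exists, and the corresponding $V$ is a norm.

Let $u$ be as in Lemma 2.2. By scaling, $\mathbb EV(u)=n$. Differentiating along the segment from $\lambda$ to the weight concentrated at $x$, we get $\mathbb E|u(x)|\le1$ for every $x\in S$. Since $\sum\lambda_x\mathbb E|u(x)|=n=\sum\lambda_x$, equality holds whenever $\lambda_x>0$.

We have $\psi_x\le\psi_x(0)$, which implies $\mathbb E|u(x)|\ge1/(4\psi_x(0))$. Thus $\psi_x(0)\ge1/4$. By Lemma 2.2, some $p=p_\Gamma$ satisfies
$$\sum_{x\in S}\lambda_x|p(x)|\ge N/2. \tag{2.2}$$

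We next show that
$$\sum_{x\in F}\lambda_x\le\operatorname{rk}F,\qquad F\subset S. \tag{2.3}$$
Put $k=\operatorname{rk}F$ and $V_F(u)=\sum_{x\in F}\lambda_x|u(x)|$. The left side of (2.3) equals $\mathbb EV_F(u)$. Integrate out the subspace of functions vanishing on $F$. On the $k$-dimensional quotient this leaves a probability density $e^{-V_F(w)}h(w)$, where $h$ is even and log-concave. For $0<\theta<1$,
$$\mathbb Ee^{\theta V_F(u)}=(1-\theta)^{-k}\int e^{-V_F(w)}h\Big(\frac w{1-\theta}\Big)dw\le(1-\theta)^{-k}.$$
Jensen's inequality and the limit $\theta\to0$ give (2.3).

Finally, let $k(t):=\operatorname{rk}\{x\in S:|p(x)|\ge t\}$. By (2.1), $k(t)=k(1)$ for $t\le1$ and $k(t)=0$ for $t>K$. From (2.2) and (2.3),
$$\frac N2\le\int_0^Kk(t)\,dt\le(1+\ln K)\max_{t\ge1}tk(t).$$
Take a maximizing $t$, and let $\Xi$ consist of $k(t)$ independent points at which $|p|\ge t$. The set $B$ is supplied by the vertex property of $p$. □

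## 3. Lower estimates in the projection learning problem

A *diagonal system* consists of a unisolvent set $B$, distinct points $b_1,\dots,b_J\in B$, and points $\xi_1,\dots,\xi_J\in X$ such that
$$a_j:=c_{b_j}(\xi_j)\ne0,\qquad c_{b_i}(\xi_j)=0\quad(i\ne j).$$
The case $\xi_j=b_j$ is allowed. We put $H:=B\setminus\{b_1,\dots,b_J\}$, so that
$$f(\xi_j)=a_jf(b_j)+\sum_{h\in H}c_h(\xi_j)f(h),\qquad f\in L. \tag{3.1}$$
The system is *normalized* if $|a_j|\ge1$ for all $j$. Its *value* is
$$T:=\max\Big\{\sum_jg(\xi_j)^2:\ g\in L,\ |g|\le1\text{ on }B\Big\}.$$
We first construct systems of large value. Then we show that the value bounds the difficulty of learning from below.

**Lemma 3.1.** *Given a diagonal system and $g\in L$ with $|g|\le1$ on $B$, there is a normalized system with the same $J$ and with value at least $\sum_jg(\xi_j)^2/\min(1,a_j^2)$.*

*Proof.* Interchange $b_j$ and $\xi_j$ for each $j$ with $|a_j|<1$. Solving (3.1) for $f(b_j)$ shows that the new set $B'$ is unisolvent and that the new system is diagonal, with $1/a_j$ in place of $a_j$.

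Put $\beta_j=\sum_Hc_h(\xi_j)g(h)$. Define $g'\in L$ by $g'=g$ on $B\cap B'$ and, for each interchanged index, by $g'(\xi_j)=\pm1$ with the sign opposite to that of $\beta_j$. For these indices
$$|g'(b_j)|=\frac{1+|\beta_j|}{|a_j|}\ge\frac{|g(\xi_j)|}{|a_j|}.$$
For the other indices $g'(\xi_j)=g(\xi_j)$. □

**Lemma 3.2.** *Let $K=K(L)$ and $N=N(L)$.*

*(i) For each $K'<K$ there is a normalized system with $J=1$ and $T\ge K'^2$, where $K'>0$.*

*(ii) If $K<\infty$, there is a normalized system with $T\ge N/(32\ln(eK))$.*

*Proof.* (i) By Lemma 2.1, choose $B$ and $\xi_1$ with $\sum_b|c_b(\xi_1)|>K'$. Take any $b_1$ with $c_{b_1}(\xi_1)\neq0$, and apply Lemma 3.1 with $g(b)=\operatorname{sign}c_b(\xi_1)$.

(ii) Take $B,p,t,\Xi$ from Lemma 2.3 and put $k=|\Xi|$. We say that $\xi\in\Xi$ *covers* $b\in B$ if $c_b(\xi)\ne0$. The matrix $(c_b(\xi))$ has rank $k$, so the set $B_0$ of covered points has at least $k$ elements.

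Choose an inclusion-minimal $R\subset\Xi$ that covers $B_0$, and put $J=|R|$. By minimality, each $\xi\in R$ covers a point that no other member of $R$ covers. This defines a diagonal system. Lemma 3.1 with $g=p$ gives a normalized system with
$$T\ge Jt^2. \tag{3.2}$$

If $J$ is small we use a different system, obtained by the random thinning familiar from radio broadcasting [BGI]. Let $k_i$, $i\ge0$, be the number of points of $B_0$ whose multiplicity of covering by $R$ lies in $[2^i,2^{i+1})$. Since $\sum_i2^{-i/2}<4$, there is an $i$ with $k_i\ge2^{-i/2}k/4$.

Form $R'$ by keeping each member of $R$ independently with probability $q=2^{-i-1}$. For $\xi\in R'$, let $B(\xi)$ be the set of points covered by $\xi$ and by no other member of $R'$. A point of multiplicity $l\in[2^i,2^{i+1})$ is covered exactly once with probability
$$lq(1-q)^{l-1}\ge\frac1{2e}.$$
By the Cauchy–Schwarz inequality,
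$$\mathbb E\sum_{\xi\in R'}|B(\xi)|^2\ge\frac{\big(\mathbb E\sum_{\xi\in R'}|B(\xi)|\big)^2}{\mathbb E|R'|}\ge\frac{k_i^2}{4e^2qJ}\ge\frac{k^2}{240J}.$$

Fix a realization for which the sum is at least $k^2/(240J)$. Pair each $\xi\in R'$ having $B(\xi)\ne\emptyset$ with a point $b\in B(\xi)$ that minimizes $|c_b(\xi)|$. This is a diagonal system. Put $g(b)=\operatorname{sign}c_b(\xi)$ for $b\in B(\xi)$, and $g=0$ on the rest of $B$. Then
$$g(\xi)=\sum_{b\in B(\xi)}|c_b(\xi)|\ge|B(\xi)|\min_{b\in B(\xi)}|c_b(\xi)| .$$
Lemma 3.1 gives a normalized system with
$$T\ge\frac{k^2}{240J}. \tag{3.3}$$
The larger of the bounds (3.2) and (3.3) is at least their geometric mean, which exceeds $tk/16$. Lemma 2.3 completes the proof. □

**Lemma 3.3.** *Suppose that $L$ has a normalized system of value $T$. Let $0<\eta\le1/1280$ and $\delta:=80\eta$.*

*(i) If $J=1$, then $\mathbf{AC}^p_m(L,\eta)\ge\frac14e^{-4m\delta^2/T}$.*

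*(ii) If $m\delta^2\le T/20$, then $\mathbf{AC}^p_m(L,\eta)\ge1/14$.*

*Proof.* We construct a family of measures, separate their projections, and reduce estimation to testing.

*Step 1. The measures.* The maximum defining $T$ is attained at a function $g$ with $y_b:=g(b)=\pm1$ on $B$. Put
$$G_j:=g(\xi_j),\qquad\phi_b:=\sum_jG_jc_b(\xi_j).$$
Changing the sign of one $y_b$ cannot increase $\sum G_j^2$. Therefore $y_b\phi_b\ge\sum_jc_b(\xi_j)^2\ge0$. Summing over $b$, we obtain
$$\sum_{b\in B}|\phi_b|=T,\qquad1\le J\le\sum_ja_j^2\le T. \tag{3.4}$$

For $\epsilon\in\{-1,1\}^J$, and also for $\epsilon=0$, let $\nu_\epsilon$ be the measure with the following atoms:

- mass $4|\phi_h|$ at $(h,y_h)$ for $h\in H$;
- mass $a_j^2$ at $(b_j,y_{b_j})$ for $1\le j\le J$;
- mass $1+\delta\epsilon_j$ at $(\xi_j,0)$ for $1\le j\le J$.

Its total mass $|\nu_\epsilon|$ is at most $7T$ by (3.4). Also $|\phi_{b_j}|=|G_ja_j|\le(G_j^2+a_j^2)/2$, so (3.4) gives $T\le2\sum_H|\phi_h|+\sum_ja_j^2$. Thus
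$$T\le|\nu_\epsilon|\le7T. \tag{3.5}$$

Put $\rho_\epsilon:=\nu_\epsilon/|\nu_\epsilon|$, and let $f_\epsilon\in L$ minimize $\int(f-y)^2d\nu_\epsilon$. We use the seminorm $\|f\|^2:=\int f^2d\nu_0$. The excess error of $f\in L$ under $\rho_\epsilon$ equals
$$\frac1{|\nu_\epsilon|}\int(f-f_\epsilon)^2d\nu_\epsilon\ \ge\ \frac{1-\delta}{7T}\|f-f_\epsilon\|^2. \tag{3.6}$$

*Step 2. The projections.* Define an affine map $D:L\to\mathbb R^J$ by
$$D_j(f):=f(\xi_j)+a_j(f(b_j)-y_{b_j}).$$
In the Euclidean norm, $|D(f)-D(f')|\le\sqrt2\|f-f'\|$. The normal equation for $f_\epsilon$ in the direction $c_{b_j}$ reads
$$D_j(f_\epsilon)=-\delta\epsilon_jf_\epsilon(\xi_j). \tag{3.7}$$

Put $\theta_j:=f_0(\xi_j)$ and $I:=\sum\theta_j^2$. By (3.1) and by (3.7) with $\epsilon=0$,
$$G_j-2\theta_j=\sum_{h\in H}c_h(\xi_j)(y_h-f_0(h)).$$
Since $\int(f_0-y)^2d\nu_0\le\int(g-y)^2d\nu_0=T$, we have $\sum_H|\phi_h|(y_h-f_0(h))^2\le T/4$. Multiply the last display by $G_j$, sum over $j$, and use (3.4) and Cauchy–Schwarz:
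$$T-2\sum_jG_j\theta_j=\sum_{h\in H}\phi_h(y_h-f_0(h))\le T/2 .$$
Hence $\sum G_j\theta_j\ge T/4$, and so
$$I\ge T/16. \tag{3.8}$$

For $\Delta=f_\epsilon-f_0$, the normal equations for $\nu_\epsilon$ and $\nu_0$ give
$$(1-\delta)\|\Delta\|^2\le\int\Delta^2d\nu_\epsilon=-\delta\sum_j\epsilon_j\theta_j\Delta(\xi_j)\le\delta\sqrt I\,\|\Delta\| .$$
So $\|\Delta\|\le2\delta\sqrt I$. Combining this with (3.7), we get
$$|D(f_\epsilon)+\delta(\epsilon_j\theta_j)_{j=1}^J|\le2\delta^2\sqrt I. \tag{3.9}$$

*Step 3. Testing.* Given an estimator $f_{\mathbf z}\in L$, let $\hat\epsilon_j\in\{-1,1\}$ minimize $|D_j(f_{\mathbf z})+\delta\hat\epsilon_j\theta_j|$. Put
$$W:=\sum_{j:\ \hat\epsilon_j\ne\epsilon_j}\theta_j^2\in[0,I].$$
By (3.9),
$$\delta\sqrt W\le|D(f_{\mathbf z})+\delta(\epsilon_j\theta_j)_j|\le\sqrt2\|f_{\mathbf z}-f_\epsilon\|+2\delta^2\sqrt I .$$
Recall that $\delta\le1/16$. If $W\ge I/8$, it follows that $\|f_{\mathbf z}-f_\epsilon\|^2\ge\delta^2I/40$. By (3.6) and (3.8), the excess error is then at least $\delta^2/6400=\eta^2$. It remains to bound the probability of $\{W\ge I/8\}$ from below.

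Suppose that $\epsilon$ and $\epsilon'$ differ in one coordinate. The vectors $v,v'$ of square roots of the masses of $\nu_\epsilon,\nu_{\epsilon'}$ satisfy $|v-v'|^2\le2\delta^2$. By (3.5), the Hellinger affinity of $\rho_\epsilon$ and $\rho_{\epsilon'}$ is
$$\frac{\langle v,v'\rangle}{|v||v'|}\ge1-\frac{|v-v'|^2}{2|v||v'|}\ge1-\frac{\delta^2}T\ge e^{-2\delta^2/T}.$$
We use Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$; see [Ts, Section 2.4]. For $\epsilon$ uniformly distributed on $\{-1,1\}^J$ and $\mathbf z\sim\rho_\epsilon^m$, it gives
$$\mathbb P\{\hat\epsilon_j\ne\epsilon_j\}\ge\tfrac14e^{-4m\delta^2/T},\qquad j=1,\dots,J.$$
For $J=1$ this proves (i). Under the assumption of (ii) the right side exceeds $1/5$. Then $\mathbb EW\ge I/5$, and $\mathbb P\{W\ge I/8\}\ge\frac15-\frac18>\frac1{14}$. □

*Proof of Theorem 1.2.* The lower estimate follows from Lemmas 3.2(i) and 3.3(i) on letting $K'\to K$.

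For the upper estimate we use the Cucker–Smale inequality in the form of [T, Theorem 2.1]. Let $\mathcal H$ be convex and compact in the uniform norm, with $|f(x)-y|\le M$ for $f\in\mathcal H$. Then the least squares estimator on $\mathcal H$ has excess error at least $\eta^2$ relative to $\mathcal H$ with probability at most
$$\mathcal N\big(\mathcal H,\eta^2/(16M)\big)\exp\big(-m\eta^2/(80M^2)\big),$$
where $\mathcal N$ is the covering number in the uniform norm. The proof of this inequality does not use continuity of the functions.

Take $\mathcal H=\{f\in L:\|f\|_{\mathcal B(X)}\le K\}$ and $M=2K$. By Lemma 2.1, $\mathcal H$ contains a minimizer of $\mathcal E$ over $L$. The covering number is at most $(1+64K^2/\eta^2)^n$. If $\eta^2\ge640nK^2\ln(m+1)/m$, this is at most $(m+1)^n$, and the probability is at most $\exp(-m\eta^2/(640K^2))$. □

*Proof of Theorem 1.3.* If $K(L)=\infty$, Lemma 3.2(i) gives systems of arbitrarily large value. By Theorem 1.1 this covers the case $N=\infty$. If $N<K(L)<\infty$, the same lemma gives $T\ge N$. If $K(L)\le N<\infty$, Lemma 3.2(ii) gives $T\ge N/(32\ln(eN))$. In each case the theorem follows from Lemma 3.3(ii). □

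## 4. Saturation. Some examples

Except in Examples 2 and 3, we now take $X=[0,1]^d$.

**Lemma 4.1.** *If $N=N(L)<\infty$, then $E(L)\ge c(d)N^{-1/d}$.*

*Proof.* Let $\varphi_0,\dots,\varphi_d\in L$ be best $L_2$ approximations to $1,x^1,\dots,x^d$. Where $\varphi_0\neq0$, the vector $(\varphi_i/\varphi_0)_{i=1}^d$ is constant on each cell, so it takes at most $N$ values.

Put $\tau=(2N)^{-1/d}/8$. If all $d+1$ errors at a point $x$ are at most $\tau$, then $\varphi_0(x)\ge1/2$ and $|\varphi_i(x)/\varphi_0(x)-x^i|\le4\tau$ for each $i$. Such points occupy measure at most $N(8\tau)^d=1/2$. Hence $(d+1)E(L)^2\ge\tau^2/2$. □

**Example 1.** Split $X$ into $k^d$ equal cubes. Split each of these into $t^d$ equal subcubes, $t\ge2$, indexed by $\mathbf j\in\{0,\dots,t-1\}^d$. Let $L_{k,t}$ consist of the functions that are constant on the subcubes and, within each cube, affine in $\mathbf j$. Its dimension is $(d+1)k^d$.

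A unisolvent set has $d+1$ points in each cube. At any point, at most $d+1$ Lagrange functions are nonzero, and their values are ratios of determinants with integer rows $(1,\mathbf j)$. The denominators are at least $1$ and the numerators at most $d!\,t^d$ in modulus. By Lemma 2.1,
$$K(L_{k,t})\le(d+1)!\,t^d. \tag{4.1}$$

Let $f\in\Theta^s$ with $1<s\le2$. On each cube take a first-order Taylor polynomial of $f$, and on each subcube replace it by its value at the center. This gives
$$\operatorname{dist}(f,L_{k,t})_{\mathcal B(X)}\le d\big(k^{-s}+(kt)^{-1}\big). \tag{4.2}$$

*Proof of Theorem 1.4.* The first assertion follows from Lemma 4.1 and Theorem 1.1. Since $\mathcal A\subset\Theta^s$, it gives the term $(nK)^{-1/d}$ of the lower estimate.

The term $n^{-s/d}$ is the classical lower bound for the Kolmogorov width. To obtain it, take $k^d\asymp n$ congruent, disjointly supported smooth bumps of width $1/k$ and height $c(s,d)k^{-s}$, with $k^d\ge2n$. All their signed sums lie in $\Theta^s$. On average over the signs, the orthogonal projection onto $L$ captures at most half of the squared norm.

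We prove the upper estimate in the uniform norm. Piecewise constants on $\lfloor n^{1/d}\rfloor^d$ cubes have $K(L)=1$ and error $O(n^{-\min(s,1)/d})$. This suffices if $s\le1$, or $n\le d$, or $K<2^d(d+1)!$. Otherwise take
$$k=\lfloor(n/(d+1))^{1/d}\rfloor,\qquad t=\lfloor(K/(d+1)!)^{1/d}\rfloor$$
in Example 1, and use (4.1) and (4.2). □

In particular, for $1<s\le2$ the smallest growth of $K(L_n)$ compatible with the optimal order $n^{-s/d}$ is $n^{s-1}$. For $s>2$ the first assertion of Theorem 1.4 still shows that this growth is necessary, but we do not claim that it is sufficient.

*Proof of Theorem 1.5.* Put $\alpha=2/(2+d)$ and $\omega_m=A\ln m/m$, and let $m$ run through the powers of two. Suppose that, for some $\theta>0$, all $f\in\mathcal A$ and all large $m$, the event
$$\int(f^A_{\mathbf z}-f)^2dx\le\theta\omega_m^\alpha \tag{4.3}$$
has probability greater than $1/2$. We shall bound $\theta$ from below.

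Fix $f\in\mathcal A$. Let $j_m$ be the least $j$ for which $\mathcal H_j$ contains a function $\varphi_m$ with $\int(\varphi_m-f)^2dx\le\theta\omega_m^\alpha$. For large $m$ it exists and $j_m\le m$. On the event (4.3), the index $j(\mathbf z)$ selected in (1.2) is at least $j_m$.

By Markov's inequality, $\mathcal E_{\mathbf z}(\varphi_{m/2})\le2\theta\omega_{m/2}^\alpha\le4\theta\omega_m^\alpha$ with probability at least $1/2$. So some sample of size $m$ satisfies both this inequality and (4.3). For that sample, (1.2) gives
$$\omega_mj_m\le\omega_mj(\mathbf z)\le\omega_mj_{m/2}+4\theta\omega_m^\alpha .$$
Thus $j_m\le j_{m/2}+4\theta\omega_m^{\alpha-1}$. The increments grow geometrically, so $j_m\le C\theta\omega_m^{\alpha-1}$ for all large $m$.

Let $j$ be the largest of the numbers $j_m$ over $f\in\mathcal A$. Since the subspaces are nested, Theorem 1.4 gives
$$\theta\omega_m^\alpha\ge E(L_j)^2\ge c(d)\big(\theta K\omega_m^{\alpha-1}\big)^{-2/d}=c(d)(\theta K)^{-2/d}\omega_m^\alpha .$$
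Hence $\theta\ge c'(d)K^{-\alpha}$. For any smaller $\theta$ the supposition fails, which proves the theorem. □

*Proof of Corollary 1.1.* Suppose that $E(L)<\eta_m$. If $c(d)$ is small enough, Lemma 4.1 gives $N(L)\ge(m\ln m)^{d/(2+d)}$. The function $x/\ln(ex)$ is nondecreasing for $x\ge1$. Therefore the minimum in Theorem 1.3 is at least $c\,(m\ln m)^{-2/(2+d)}$. After decreasing $c(d)$ if necessary, that theorem applies with $\eta=\eta_m$. □

We finish with two examples concerning the constant in Theorem 1.1.

**Example 2.** Let $L=\operatorname{span}\{\cos x,\sin x\}$ on $X=\{\pi j/N:0\le j<N\}$, $N\ge2$. For two nodes $b,b'$ at distance $\vartheta\in[\pi/N,\pi-\pi/N]$,
$$|c_b(x)|+|c_{b'}(x)|=\frac{|\sin(x-b)|+|\sin(x-b')|}{\sin\vartheta}\le\frac{1}{\min(\sin\frac\vartheta2,\cos\frac\vartheta2)}\le\frac1{\sin\frac\pi{2N}} .$$
Hence $N(L)/(nK(L))\ge\frac N2\sin\frac\pi{2N}$, which tends to $\pi/4$. Direct sums on disjoint sets give the same ratio in every even dimension.

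**Example 3.** Let $X$ be the set of edges of a connected simple graph on $n+1$ vertices, each edge with a fixed orientation. Let $L$ be the space of differences of functions on the vertices. The unisolvent sets are the spanning trees. If the longest cycle has length $l$, Lemma 2.1 gives $K(L)=l-1$. Theorem 1.1 then bounds the number of edges by $n(l-1)$, while the sharp Erdős–Gallai bound [EG] is $nl/2$. So Theorem 1.1 extends that bound, up to a factor of two, from graphs to arbitrary real function spaces.
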